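# Determinantal Knots for Sparsified Functional Data: Point Values versus Arbitrary Linear Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ nodes holds a curve and sends its exact values at $J$ knots on average. We compare the best choice of knots with the best choice of $J$ arbitrary linear measurements, such as spline coefficients or principal component scores. Let the curves be Gaussian with any continuous covariance $G$, with eigenvalues $\lambda_k$, and put $\tau=\sum_k\sqrt{\lambda_k}$. For both kinds of message, $n$ times the local asymptotic minimax error in recovering the sample mean lies between $\tau^2/J-\operatorname{tr}G$ and $\tau^2/J$. Point values therefore have exactly the same optimal product of cost and variance as linear measurements. For the sample covariance the two are equivalent up to universal constants in the error and the budget. In both problems a bounded $J$ gives the root-$n$ rate if and only if $\tau<\infty$. The knots come from a determinantal process with a random scale. On large grids, with bounded condition number and a budget proportional to the grid size, such mixtures attain the exact leading error for the least favourable eigenfunctions. Moreover, knots can imitate the sending of the $k$-th score with probability $p(\lambda_k)$, for every covariance matrix, if and only if $p$ is operator monotone. These designs are tuned to a kernel. For Gaussian curves on a grid we also give a two-stage design that needs no such knowledge, at the price of constants and one explicit extra term.

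## 1 Introduction

This paper asks how few values of each curve a server must collect in order to reproduce the sample mean and covariance of functional data held by separate nodes.

Zheng, Meng and Zhou (2025), building on Jhunjhunwala et al. (2021), propose two kinds of message for curves on a grid of $d$ points. In their Random-knots scheme a node sends $J$ randomly chosen values, and the stated mean squared error of the covariance estimator carries the factor $(d/J)^2-1$. In their B-spline scheme a node is summarized by spline coefficients, which are linear measurements of its whole curve. That scheme is root-$n$ accurate for smooth curves when $J$ grows like a power of $d$, and it is much more accurate in their simulations. Is this advantage inherent, or can well-chosen random knots do whatever linear measurements do?

Let $x_1,\dots,x_n$ be independent copies of a jointly measurable process $x$ on a compact metric space $T$, with mean $m$ and covariance $G$. Norms are those of $L^2(\mu)$ and $L^2(\mu\otimes\mu)$, where $\mu$ is a probability measure with full support. The main examples are $T=[0,1]$ and the grid $T=\{1/d,\dots,d/d\}$ with the uniform measure. We assume no differentiability, and the grid may index the unordered coordinates of a vector.

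### 1.1 Main contribution

The answer is governed by the square roots of the eigenvalues.

1. We construct unbiased mean and covariance estimators from random knots. Their error bounds depend only on the eigenvalues of a working kernel (Theorem 1).
2. For Gaussian curves, these estimators compete with every scheme based on linear measurements, including biased estimators and measurements adapted to earlier nodes (Theorem 2). For the mean, the optimal product of cost and variance is $(\sum_k\sqrt{\lambda_k})^2$ for both kinds of message. For the covariance the comparison holds up to universal constants.
3. We identify exactly what knots can guarantee for a given well-conditioned spectrum (Theorem 3). The resulting class of sampling rules is Löwner's class of operator monotone functions (Corollary 1).
4. On a grid, pilot curves can replace the working kernel (Theorem 4).

Throughout, the budget is an average over nodes, so it limits the total communication.

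Section 2 states the results, Section 3 describes the implementation, and Section 4 discusses limitations. Proofs are in the Appendix.

### 1.2 Related work

For noisy curves observed at independent random times, the usual nonparametric theory requires a polynomially growing number of points per curve for root-$n$ estimation. See Hall, Müller and Wang (2006), Cai and Yuan (2011), and Yan and Yao (2026). Covariance and eigenvector estimation from a fixed number of linear measurements per vector is studied by Azizyan, Krishnamurthy and Singh (2015) and Saad-Falcon, Ancelin and Romberg (2025). The optimal probabilities for unbiased sparsification in an orthonormal basis are known from Wangni et al. (2018) and Wang et al. (2018). Applied to principal component scores, they give our benchmark $W$.

For the mean square recovery of a single function, point values match linear measurements up to constants in the error and the sample size (Guruswami and Sinop, 2012; Dolbeault and Cohen, 2022). Those reconstructions are biased, and a bias shared by the nodes does not average out. Multilevel randomization removes bias (Rhee and Glynn, 2015), and we use it in Theorem 4. Multilevel covariance estimators for particular smoothness classes are given by Harbrecht et al. (2021) and Dölz (2023). This route gives bounds with a loss in the constants.

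We rely on the formula for the mean of a determinantal projection. It appears in Mutný, Dereziński and Krause (2020) and Fanuel, Schreurs and Suykens (2021), with a continuous relative in Belhadji, Bardenet and Chainais (2020). Its higher-order form, Lemma 1, is a version of the mean projection theorem discussed by Kassel and Lévy (2023). The same mean arises approximately for random sketches (Dereziński et al., 2020). To our knowledge, the mixing over the scale, the resulting exact optimum, and the converse are new.

## 2 Main results

The server's targets are
$$\bar m=\frac1n\sum_{i=1}^n x_i,\qquad \bar G=\frac1n\sum_{i=1}^n x_i\otimes x_i .$$
Thus $\bar G$ is the sample covariance of centred curves. Centring by $\bar m$ is treated in Section 2.5.

**Assumption 1:** The working kernel $K\ne0$ is continuous and positive semi-definite, with Mercer expansion $K=\sum_k\lambda_k\psi_k\otimes\psi_k$ and $\lambda_1\ge\lambda_2\ge\dots>0$. Its rank may be finite or infinite.

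**Assumption 2:** There are constants $\kappa_2,\kappa_4$ such that, for all finite families of points $t_j\in T$ and reals $c_j$,
$$\mathbb E\Big|\sum_j c_jx(t_j)\Big|^{r}\le\kappa_r\Big(\sum_{j,j'}c_jc_{j'}K(t_j,t_{j'})\Big)^{r/2},\qquad r=2,4 .$$

So $K$ only has to dominate the process. For a centred Gaussian process one can take $K=G$, $\kappa_2=1$ and $\kappa_4=3$. We write
$$\operatorname{tr}K=\sum_k\lambda_k,\qquad \tau_h=\sum_{k>h}\sqrt{\lambda_k},\qquad\tau=\tau_0 .$$

Let $\phi(t)=(\sqrt{\lambda_k}\psi_k(t))_k$. These vectors span a dense subspace of $\ell^2$. By Assumption 2, the map $\phi(t)\mapsto x(t)$ extends to a linear map $u\mapsto\xi(u)$ on $\ell^2$ with $\mathbb E|\xi(u)|^r\le\kappa_r|u|^r$. The scores $\xi_k=\xi(e_k)$ satisfy $x=\sum_k\sqrt{\lambda_k}\xi_k\psi_k$.

For a finite set of knots $S$, let $\Pi_S$ be the orthogonal projection onto the span of $\{\phi(s):s\in S\}$, and let $K_S=(K(s,s'))_{s,s'\in S}$. If $K_S$ is invertible, the values $x(S)$ give the server
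$$a_k(S)=\sqrt{\lambda_k}\,\psi_k(S)^\top K_S^{-1}x(S)=\xi(\Pi_Se_k).\tag{1}$$

### 2.1 Determinantal-Sparsification

At scale $\eta\in(0,\infty)$, the determinantal knots $S=(s_1,\dots,s_N)$ have a random size $N\ge0$ and density
$$\frac{\eta^{-N}\det K_S}{N!\,\det(I+K/\eta)}\tag{2}$$
with respect to $\mu^{\otimes N}$. At $\eta=\infty$ we take $S=\emptyset$. If $K$ has finite rank we also allow $\eta=0$, meaning a fixed set of $\operatorname{rank}K$ knots with $\Pi_S=I$.

Each node independently draws its own scale from a law $\nu$. Define
$$p_\nu(\lambda)=\int\frac{\lambda}{\lambda+\eta}\,d\nu(\eta),\qquad q_\nu(\lambda,\lambda')=\int\frac{\lambda\lambda'}{(\lambda+\eta)(\lambda'+\eta)}\,d\nu(\eta),$$
$$J_\nu=\sum_kp_\nu(\lambda_k),\qquad V_\nu=\sum_k\lambda_k\Big(\frac1{p_\nu(\lambda_k)}-1\Big),\qquad U_\nu=\sum_{k,l}\lambda_k\lambda_l\Big(\frac1{q_\nu(\lambda_k,\lambda_l)}-1\Big).$$

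**Determinantal-knots estimators.** For the mean, a node sends its values on one set $S$. For the covariance, it uses two sets $S,S'$, drawn independently given the same scale. The estimators $\hat m$ and $\hat G$ are the averages over nodes of
$$\hat x=\sum_k\frac{\sqrt{\lambda_k}\,a_k(S)}{p_\nu(\lambda_k)}\psi_k
\qquad\text{and}\qquad
\sum_{k,l}\frac{\sqrt{\lambda_k\lambda_l}\,a_k(S)a_l(S')}{q_\nu(\lambda_k,\lambda_l)}\psi_k\otimes\psi_l .\tag{3}$$

A fixed scale gives $V_\nu=\eta\operatorname{rank}K$, which is infinite for a kernel of infinite rank. The random scale is therefore essential. Our default is the **arcsine law** $\eta=\gamma\sin^2\omega$, with $\omega$ uniform on $(0,\pi/2)$. It gives
$$p_\nu(\lambda)=\sqrt{\lambda/(\lambda+\gamma)} .\tag{4}$$

**Theorem 1** (Determinantal-knots estimation error). *Under Assumptions 1–2, $\mathbb E|S|=J_\nu$. If $V_\nu<\infty$, respectively $U_\nu<\infty$, then given the curves $\hat m$ is unbiased for $\bar m$, respectively $\hat G$ for $\bar G$, and for every $n$*
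$$n\,\mathbb E\|\hat m-\bar m\|^2\le\kappa_2V_\nu,\qquad n\,\mathbb E\|\hat G-\bar G\|^2\le2\kappa_4U_\nu .$$
*If $\tau<\infty$, then for every $J>0$ there is an arcsine law with $J_\nu\le J$ and*
$$V_\nu\le\min_{h\in\mathbb Z,\ 0\le h<J}\frac{J\tau_h^2}{(J-h)^2}\le\frac{\tau^2}{J},\qquad U_\nu\le4\,(\operatorname{tr}K)\,V_\nu .\tag{5}$$

For comparison, take centred curves on the grid. Keeping each value with probability $J/d$ and rescaling gives $n\mathbb E\|\hat m-\bar m\|^2=(d/J-1)\operatorname{tr}G$. With $K=G$, the bound (5) replaces the dimension $d$ by $\tau^2/\operatorname{tr}G\le d$.

### 2.2 Comparison with arbitrary linear measurements

In a **linear scheme** the server contacts the nodes in turn. It asks node $i$ for finitely many numbers $\xi_i(u)$, $u\in\ell^2$, chosen using the earlier nodes' messages and independent randomness. Point values, spline coefficients, random projections and scores are all allowed. A **knot scheme** may ask only for point values. The budget is $J$ if at most $nJ$ numbers are sent in expectation under each law considered. The final estimator is arbitrary.

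Let $G=K$ satisfy Assumption 1, and consider Gaussian laws near $N(0,G)$:

- for the mean, $\mathcal N_\delta$ consists of the laws with $\xi\sim N(\theta,I)$ and $|\theta|\le\delta$;
- for the covariance, it consists of those with $\xi\sim N(0,I+H)$ and $\|H\|_F\le\delta$.

Here $\theta$ and $H$ have finitely many nonzero entries. Define
$$R_m(J)=\lim_{\delta\downarrow0}\,\liminf_{n\to\infty}\,\inf\,\sup_{\mathcal N_\delta}\ n\,\mathbb E\|\hat m-\bar m\|^2,$$
where the infimum is over schemes with budget $J$ and estimators. Define $R_G(J)$ likewise with $\|\hat G-\bar G\|^2$. The superscripts "lin" and "knot" indicate the class of schemes. Both classes may use the centre $G$. Finally, let
$$W(J)=\inf\Big\{\sum_k\lambda_k(1/p_k-1):\ 0\le p_k\le1,\ \sum_kp_k\le J\Big\}.$$

**Theorem 2** (Knots versus linear measurements). *For every nonzero continuous covariance $G$ and every $J>0$, the following hold in this Gaussian model.*

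*(a) For the mean,*
$$\frac{\tau^2}J-\operatorname{tr}G\ \le\ W(J)=R_m^{\rm lin}(J)\ \le\ R_m^{\rm knot}(J)\ \le\ \frac{\tau^2}J,\qquad R_m^{\rm knot}(6J)\le R_m^{\rm lin}(J).$$

*(b) For the covariance,*
$$R_G^{\rm lin}(J)\ge\tfrac12(\operatorname{tr}G)\,W(J),\qquad R_G^{\rm knot}(12J)\le18\,(\operatorname{tr}G)\,W(J).$$

*(c) Each of the four risks is finite if and only if $\sum_k\sqrt{\lambda_k}<\infty$.*

The total variance per node for the population mean is the sampling variance $\operatorname{tr}G$ plus the sparsification error. Part (a) determines the optimal product of cost and total variance:
$$\inf_{J>0}J\{\operatorname{tr}G+R_m^{\rm knot}(J)\}=\inf_{J>0}J\{\operatorname{tr}G+R_m^{\rm lin}(J)\}=\Big(\sum_k\sqrt{\lambda_k}\Big)^2 .$$
When $\tau<\infty$, the total variances of the two classes differ by a factor of at most two at any common budget. The ratio tends to one as $J\operatorname{tr}G/\tau^2\to0$.

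If $\lambda_k\asymp k^{-a}$, all four risks have order $J^{1-a}$ as $J\to\infty$ when $a>2$, and are infinite when $a\le2$. This holds whatever the eigenfunctions are.

### 2.3 Optimality of determinantal mixtures

One could look for better knots outside the family (2). For the least favourable eigenfunctions nothing is gained to leading order, for either the mean or the covariance.

**Theorem 3** (Exact error for the least favourable eigenfunctions). *Fix $b>1$. On the grid of $d$ points, let $\lambda_1,\dots,\lambda_d\in[1/b,b]$ and $d/b\le J\le d$. With suprema over all covariances having these eigenvalues, and minima over laws $\nu$ on $[0,\infty]$,*
$$\sup_GR_m^{\rm knot}(J)=\min_{\nu:\,J_\nu=J}V_\nu+O(d^{3/4}),\qquad
\sup_GR_G^{\rm knot}(J)=\min_{\nu:\,J_\nu=J}U_\nu+O(d^{7/4}).$$
*The implied constants depend only on $b$.*

The main terms have orders $d$ and $d^2$ when $J/d$ stays away from one.

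The Fisher information of a random knot set about the mean $\theta$ of the scores is $\mathbb E\Pi_S$. Sending the $k$-th score with probability $p(\lambda_k)$ gives information $\operatorname{diag}(p(\lambda_k))$. Call $p:(0,\infty)\to[0,1]$ **realizable** if, for every positive definite kernel on every finite grid, some random knot set has $\mathbb E\Pi_S=\operatorname{diag}(p(\lambda_k))$.

**Corollary 1** (Realizable sampling rules). *A function $p:(0,\infty)\to[0,1]$ is realizable if and only if it is operator monotone, that is, $0\prec A\preceq B$ implies $p(A)\preceq p(B)$ for matrices of every size.*

This explains Theorem 2. The rule attaining $W(J)$ has the form $\min\{1,\sqrt{\lambda/\gamma}\}$. The square root is operator monotone, and only the truncation at one cannot be imitated. Formula (4) is an operator monotone substitute for that truncation.

### 2.4 Unknown covariance

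The next result uses no working kernel. Here $\lambda_k$ and $W$ refer to the unknown $G$.

**Theorem 4** (Two-stage estimation error). *Let the curves be centred Gaussian on the grid, with arbitrary nonsingular covariance $G$. Suppose $16\le J\le d$ and $M=\lfloor nJ/(12d)\rfloor\ge16$. The knot scheme of Section 3.2 depends only on $(n,d,J)$, has budget $J$, and is unbiased for $\bar G$ given the curves. For a universal constant $C$,*
$$n\,\mathbb E\|\hat G-\bar G\|^2\le C\,(\operatorname{tr}G)\Big\{W(J/64)+\frac dJ\sum_{k>M/16}\lambda_k\Big\}.$$

The first term is the lower bound of Theorem 2(b), up to constants in the error and the budget. The second vanishes when $M\ge16d$. If $\lambda_k\lesssim k^{-a}$ with $a>2$, the whole bound is $O(J^{1-a})$ as soon as $d\le n^{1-1/a}$.

### 2.5 Convergence of principal components

Let $\bar G^c=\bar G-\bar m\otimes\bar m$. With the estimators (3), let $\hat G^c$ be the symmetric part of
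$$(1-1/n)\hat G-n^{-2}\sum_{i\ne j}\hat x_i\otimes\hat x_j .$$

**Corollary 2.** *Let Assumptions 1–2 hold with $\tau<\infty$. Use the arcsine law of Theorem 1, with $J=J_n$ bounded away from zero. Then $\|\hat G^c-\bar G^c\|=O_p((nJ)^{-1/2})$. For each simple positive eigenvalue of $G$, the corresponding eigenvalues and sign-aligned eigenfunctions of $\hat G^c$ and $\bar G^c$ differ by the same order.*

Thus any $J_n\to\infty$, however slowly, makes the sparsified analysis agree with the full-data analysis up to $o_p(n^{-1/2})$ in $L^2$.

## 3 Implementation

### 3.1 Knots selection with a working kernel

If $J<\operatorname{rank}K$, solve $\sum_k\sqrt{\lambda_k/(\lambda_k+\gamma)}=J$ for $\gamma$. For each node, draw $\eta$ and retain each index $k$ independently with probability $\lambda_k/(\lambda_k+\eta)$. Then sample the projection determinantal process of the retained eigenfunctions. This produces the law (2); see Hough et al. (2006). The mean reconstruction becomes
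$$\hat x=\sum_{s\in S}c_s\,(K^2+\gamma K)^{1/2}(\cdot,s),\qquad c=K_S^{-1}x(S),$$
where the square root is that of the integral operator.

### 3.2 Knots selection from pilot curves

Three batches of $M$ nodes send their whole curves. Let $s_0$ be the largest power of two not exceeding $\min(J,M)/4$. Put $s_l=2^ls_0$, and let $L$ be the largest $l$ with $s_l\le M/4$.

1. Let $\hat\Sigma$ be the second-moment matrix of batch 1. For each $l\le L$, draw a set $A_l$ of size $\min(s_l,d)$ with probability proportional to $\det\hat\Sigma_{A_l}$. Put $S_l=A_0\cup\dots\cup A_l$. If some $S_l$ is the whole grid, stop at the first such level and call it $L$.
2. On batch 2, regress the whole curve on its values at $S_l$ by least squares, without intercept. Write $y_l$ for the resulting prediction of a new curve $x$, and put $y_{L+1}=x$.
3. Fit the same regressions afresh on batch 3. Let $\hat r_l$ be the sum of squared residual norms divided by $M-|S_l|$. Put
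$$\pi_l=\min\Big\{1,\ \frac J8\cdot\frac{\sqrt{\hat r_{l-1}/s_l}}{\sum_{j=1}^L\sqrt{\hat r_{j-1}s_j}}\Big\}\quad(1\le l\le L),\qquad\pi_{L+1}=\frac J{4d}.$$

Every other node draws independent $\beta_l\sim\operatorname{Bernoulli}(\pi_l)$ and sends the values needed to form
$$y_0\otimes y_0+\sum_{l=1}^{L+1}\frac{\beta_l}{\pi_l}\,(y_l\otimes y_l-y_{l-1}\otimes y_{l-1}).\tag{6}$$
The estimator $\hat G$ averages (6) over the nodes, with $x_i\otimes x_i$ itself used for pilot nodes.

## 4 Conclusions and limitation

For Gaussian curves and an average budget, the advantage of linear measurements over uniform random knots comes, up to universal constants, from the choice of knots and decoder. For the product of cost and variance of the mean, no advantage remains. A bounded budget preserves the root-$n$ rate exactly when $G^{1/2}$ has finite trace.

The results have several limits. Our designs occasionally ask a node for many values, and we do not treat a hard cap at each node. Values are sent exactly, so we count real numbers and not bits. The lower bounds do not cover measurements selected using the node's own curve, such as Top-$k$. For the covariance, we obtain exact constants only in the setting of Theorem 3. We have not shown that the second term in Theorem 4 is necessary.

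## A Appendix

### A.1 Additional notations and a determinantal identity

Write $\Lambda=\operatorname{diag}(\lambda_k)$ and $P_\eta=\Lambda(\Lambda+\eta I)^{-1}$. The matrices $E_{kk}=e_ke_k^\top$ and $E_{kl}=E_{lk}=(e_ke_l^\top+e_le_k^\top)/\sqrt2$, $k<l$, form an orthonormal basis of the symmetric matrices. For a projection $\Pi$,
$$\|\Pi E_{kl}\Pi\|_F^2=\Pi_{kk}\Pi_{ll}+\mathbf 1_{k\ne l}\,\Pi_{kl}^2 .\tag{7}$$

**Lemma 1.** *At a fixed scale $\eta$, we have $\mathbb E\Pi_S=P_\eta$. For symmetric $H$ with finitely many nonzero entries,*
$$\mathbb E\|\Pi_SH\Pi_S\|_F^2=\operatorname{tr}(HP_\eta HP_\eta)+\operatorname{Var}(\operatorname{tr}H\Pi_S).\tag{8}$$

*Proof.* The cases $\eta\in\{0,\infty\}$ are trivial. Put $K^z(s,t)=\phi(s)^\top(I+zH)\phi(t)$. Fredholm's expansion gives
$$\sum_{N\ge0}\frac{\eta^{-N}}{N!}\int\det K^z_S\,d\mu^{\otimes N}=\det\{I+(I+zH)\Lambda/\eta\}=\det(I+\Lambda/\eta)\det(I+zHP_\eta).$$
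In finite rank this is the Cauchy–Binet formula. It passes to the limit by Mercer's theorem and Hadamard's inequality.

If $\det K_S=0$, the vectors $\phi(s)$ are dependent and $\det K_S^z=0$. Otherwise $\det K_S^z=\det K_S\det(I+zH\Pi_S)$. Hence (2) is a probability law and
$$\mathbb E\det(I+zH\Pi_S)=\det(I+zHP_\eta).$$
Both sides are polynomials in $z$. The coefficients of $z$ give $\mathbb E\Pi_S=P_\eta$. Those of $z^2$ give
$$\mathbb E\{(\operatorname{tr}H\Pi_S)^2-\operatorname{tr}(H\Pi_SH\Pi_S)\}=(\operatorname{tr}HP_\eta)^2-\operatorname{tr}(HP_\eta HP_\eta),$$
which is (8). ∎

### A.2 Proof of Theorem 1

Abbreviate $p_k=p_\nu(\lambda_k)$ and $q_{kl}=q_\nu(\lambda_k,\lambda_l)$. Since $|S|=\operatorname{tr}\Pi_S$ almost surely, Lemma 1 gives $\mathbb E|S|=J_\nu$.

*Unbiasedness.* The map $\xi$ is linear and continuous, and $S$ is independent of $x$. So (1) and Lemma 1 give
$$\mathbb E[a_k(S)\mid x,\eta]=\frac{\lambda_k}{\lambda_k+\eta}\,\xi_k .$$
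It follows that $\mathbb E[a_k(S)\mid x]=p_k\xi_k$. By conditional independence, $\mathbb E[a_k(S)a_l(S')\mid x]=q_{kl}\xi_k\xi_l$. The errors of different nodes are thus independent and centred, and it suffices to bound the error of one node.

*Mean.* We have
$$\mathbb E\{a_k(S)/p_k-\xi_k\}^2\le\kappa_2\,\mathbb E|\Pi_Se_k/p_k-e_k|^2=\kappa_2(1/p_k-1).$$
Multiply by $\lambda_k$ and sum.

*Covariance.* The error $a_k(S)a_l(S')/q_{kl}-\xi_k\xi_l$ is the bilinear form $uw^\top\mapsto\xi(u)\xi(w)$ evaluated at
$$B=q_{kl}^{-1}(\Pi_Se_k)(\Pi_{S'}e_l)^\top-e_ke_l^\top .$$
This matrix has at most two nonzero singular values $\sigma_1,\sigma_2$. Given $S,S'$, the singular value decomposition and Cauchy–Schwarz bound the second moment of the error by $\kappa_4(\sigma_1+\sigma_2)^2\le2\kappa_4\|B\|_F^2$. Since $\mathbb E[(\Pi_S)_{kk}(\Pi_{S'})_{ll}]=q_{kl}$, we have $\mathbb E\|B\|_F^2=1/q_{kl}-1$. Multiply by $\lambda_k\lambda_l$ and sum. These bounds also show that the series (3) converge in mean square.

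*The arcsine law.* If $J\ge\operatorname{rank}K$, take $\gamma=0$, so that $V_\nu=U_\nu=0$. Otherwise, put $\rho_k=\sqrt{\lambda_k(\lambda_k+\gamma)}$. The elementary integral $\mathbb E(\lambda_k+\gamma\sin^2\omega)^{-1}=1/\rho_k$ gives (4). As $\tau<\infty$, the cost $J_\nu$ decreases continuously from $\operatorname{rank}K$ to zero as $\gamma$ increases. Choose $\gamma$ with $J_\nu=J$.

Since $\lambda_k=\gamma p_k^2/(1-p_k^2)$,
$$v_k:=\lambda_k(1/p_k-1)=\rho_k-\lambda_k=\frac{\gamma p_k}{1+p_k}.$$
Hence $V_\nu\le\gamma J$. For an integer $0\le h<J$, (4) gives $J\le h+\tau_h/\sqrt\gamma$, so $\gamma\le\tau_h^2/(J-h)^2$. This proves the first part of (5).

Partial fractions, and continuity when $\lambda_k=\lambda_l$, give
$$\frac{\lambda_k\lambda_l}{q_{kl}}=\rho_k\rho_l\,\zeta,\qquad\zeta=\frac{\rho_k+\rho_l}{\lambda_k+\lambda_l+\gamma}.$$
Here $\zeta\le1$ because $\rho_k\le\lambda_k+\gamma/2$. Also $\zeta\le p_k+p_l$ because $\rho_k=p_k(\lambda_k+\gamma)$. Using $v_kp_k\le\lambda_k$, we obtain
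$$\lambda_k\lambda_l(1/q_{kl}-1)\le\lambda_kv_l+\lambda_lv_k+v_kv_l(p_k+p_l)\le2(\lambda_kv_l+\lambda_lv_k).$$
Summing proves the second part of (5). ∎

### A.3 Proof of Theorem 2

A request to a node is described by the projection $\Pi$ onto the span of the requested vectors $u$. Its cost is at least $\operatorname{tr}\Pi$.

**Lemma 2.** *Fix a finite $L\le\operatorname{rank}G$, a class of schemes, and one of the two problems. There is a sequence of random projections $\Pi$, allowed in that class and with $\mathbb E\operatorname{tr}\Pi\le J$, along which $\mathbb E\Pi_{kk}\to p_k$ and $\mathbb E\|\Pi E_{kl}\Pi\|_F^2\to q_{kl}$ for $k,l\le L$, and*
$$R_m(J)\ge\sum_{k\le L}\lambda_k(1/p_k-1),\quad\text{respectively}\quad R_G(J)\ge\sum_{k,l\le L}\lambda_k\lambda_l(1/q_{kl}-1).$$

*Proof.* For the mean, use the parameters $\theta_k$, $k\le L$, and put $\sigma^2=1$. For the covariance, use $\langle H,E_{kl}\rangle$, $k\le l\le L$, and put $\sigma^2=2$. Give the parameters independent smooth compactly supported priors, jointly supported in $\mathcal N_\delta$, each with finite Fisher information $I_\delta$.

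Choose a sequence with $\delta\to0$, $n\to\infty$ and $I_\delta/n\to0$, together with schemes whose normalized maximal risks tend to the risk in question. Let $\Pi$ be the request to a uniformly chosen node, under the joint law with the prior. Then $\mathbb E\operatorname{tr}\Pi\le J$. Pass to a subsequence along which the stated expectations converge.

Fix one parameter $\vartheta$, and let $w$ be the corresponding $p_k$ or $q_{kl}$. Given the past, a message is a Gaussian vector. Its Fisher information for $\vartheta$ is $\Pi_{kk}$ in the mean problem. In the covariance problem it is at most $\tfrac12(1-\delta)^{-2}\|\Pi E_{kl}\Pi\|_F^2$. These conditional informations add over the nodes.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the average information and $I_\delta$. Therefore, for every estimator based on the messages,
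$$n\,\mathbb E(\hat\vartheta-\vartheta)^2\ge\frac{\sigma^2}{w+o(1)} .\tag{9}$$

Let $\bar\vartheta$ be the estimate read from $\bar m$ or $\bar G$, and let $\vartheta^*$ be the posterior mean given all the curves. Direct calculation gives $n\mathbb E(\bar\vartheta-\vartheta)^2=\sigma^2+o(1)$. The van Trees inequality for the full data then forces $n\mathbb E(\vartheta^*-\vartheta)^2=\sigma^2+o(1)$.

Every estimator $\tilde\vartheta$ satisfies
$$\mathbb E(\tilde\vartheta-\vartheta)^2=\mathbb E(\tilde\vartheta-\vartheta^*)^2+\mathbb E(\vartheta^*-\vartheta)^2 .$$
Taking $\tilde\vartheta=\bar\vartheta$ gives $n\mathbb E(\bar\vartheta-\vartheta^*)^2\to0$. Taking $\tilde\vartheta=\hat\vartheta$, and using (9) and the triangle inequality, gives
$$\liminf n\,\mathbb E(\hat\vartheta-\bar\vartheta)^2\ge\sigma^2(1/w-1).$$
By Bessel's inequality, the loss dominates the sum of these squared errors with weights $\lambda_k$, respectively $\lambda_k\lambda_l$. For the covariance, $2\sum_{k\le l}\ge\sum_{k,l}$ completes the proof. ∎

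*Lower bounds.* Let $W_L$ be defined like $W$, using only the first $L$ indices. Then $W_L\uparrow W$: take a coordinatewise convergent subsequence of minimizers and apply Fatou's lemma. Lemma 2 thus gives $R_m^{\rm lin}(J)\ge W(J)$. By Cauchy–Schwarz, $\sum_k\lambda_k/p_k\ge\tau^2/J$, so $W(J)\ge\tau^2/J-\operatorname{tr}G$.

For the covariance, let $a=\Pi_{kk}$ and $a'=\Pi_{ll}$ with $k\ne l$. Both $\Pi$ and $I-\Pi$ are positive semi-definite, so
$$\Pi_{kl}^2\le\min\{aa',(1-a)(1-a')\}.$$
Insert this in (7) and maximize the resulting piecewise linear function of $a'$. We get
$$\|\Pi E_{kl}\Pi\|_F^2\le\max\{2a(1-a),a\}\le\frac{2a}{1+a}.$$
The last bound also holds for $k=l$, where the left side is $a^2$. By concavity, $q_{kl}\le2p_k/(1+p_k)$, that is, $1/q_{kl}-1\ge\frac12(1/p_k-1)$. Lemma 2 with $L\to\infty$ gives $R_G^{\rm lin}(J)\ge\frac12(\operatorname{tr}G)W(J)$.

Knot schemes are linear schemes. Hence all four risks are infinite if $\tau=\infty$.

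*Upper bounds.* Let $\tau<\infty$. On $\mathcal N_\delta$ we may take $\kappa_2=1+\delta^2$ in the mean problem and $\kappa_4=3(1+\delta)^2$ in the covariance problem. Sending $\xi_k$ with probability $p_k$, and dividing by $p_k$, shows that $R_m^{\rm lin}(J)\le W(J)$. Theorem 1 gives $R_m^{\rm knot}(J)\le\tau^2/J$. Applied with budget $J/2$ for each of $S,S'$, it also gives $R_G^{\rm knot}(J)<\infty$.

If $\sum_kp_k\le J$, at most $\lfloor2J\rfloor$ indices have $p_k>1/2$. For the others, $1/p_k-1\ge1/(2p_k)$. Cauchy–Schwarz over those other indices yields
$$W(J)\ge\frac{\tau_{\lfloor2J\rfloor}^2}{2J}.\tag{10}$$
Now apply (5) with budget $6J$ and $h=\lfloor2J\rfloor$. It gives
$$V_\nu\le\frac{3\tau_h^2}{8J}\le\frac34W(J).$$
This proves $R_m^{\rm knot}(6J)\le W(J)$. It also gives $R_G^{\rm knot}(12J)\le6U_\nu\le24(\operatorname{tr}G)V_\nu\le18(\operatorname{tr}G)W(J)$. ∎

### A.4 Proof of Theorem 3

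In this subsection constants depend only on $b$. For $s=0,\dots,d$, define $\eta_s\in[0,\infty]$ by $\sum_k\lambda_k/(\lambda_k+\eta_s)=s$.

**Lemma 3.** *If all $\lambda_k\in[1/b,b]$, there is a choice of eigenfunctions on the grid such that, for every subset $S$,*
$$\sum_k\Big|(\Pi_S)_{kk}-\frac{\lambda_k}{\lambda_k+\eta_{|S|}}\Big|\le Cd^{3/4}.$$

*Proof.* We may assume $d\ge3$ and $0<s=|S|<d$. Let $\psi_k(j/d)=\sqrt d\,O_{jk}$, with $O$ Haar distributed on $SO(d)$. Let $O_S$ consist of the rows indexed by $S$, and put
$$f_S(D)=\log\det(O_SDO_S^\top).$$
Set $\varepsilon=d^{-1/4}$. We use the diagonal matrices $D=\Lambda$ and $D_\sigma=\operatorname{diag}(\lambda_ke^{\varepsilon\sigma_k})$, $\sigma\in\{\pm1\}^d$.

The gradient of $f_S(D)$ in $O_S$ is $2(O_SDO_S^\top)^{-1}O_SD$, of Frobenius norm at most $C\sqrt d$. An $\ell$-Lipschitz function on $SO(d)$ deviates from its mean by more than $y$ with probability at most $2e^{-cdy^2/\ell^2}$ (Meckes, 2019, Chapter 5). Hence
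$$\mathbb P(|f_S-\mathbb Ef_S|>y)\le2e^{-cy^2},\qquad 0\le\log\mathbb Ee^{f_S}-\mathbb Ef_S\le C .$$
The principal minors of order $s$ of $ODO^\top$ sum to the elementary symmetric polynomial $\mathsf e_s(D)$. By symmetry, $\mathbb Ee^{f_S(D)}=\mathsf e_s(D)/\binom ds$. A union bound over at most $2^d(2^d+1)$ pairs $(S,D)$ gives one $O$ such that, for all of them,
$$\Big|f_S(D)-\log\frac{\mathsf e_s(D)}{\binom ds}\Big|\le C\sqrt d .\tag{11}$$

Write $\eta=\eta_s$ and $p_k=\lambda_k/(\lambda_k+\eta)$. Expanding the determinant gives $\mathsf e_s(D)\le\eta^s\det(I+D/\eta)$. For $D=\Lambda$, the ratio of the left side to the right side is the probability that a sum of independent $\operatorname{Bernoulli}(p_k)$ variables equals its mean $s$. An integer mean of such a sum is a mode (Darroch, 1964), so this ratio is at least $1/(d+1)$. By (11) and Hoeffding's lemma,
$$f_S(D_\sigma)-f_S(\Lambda)\le\sum_k\log(1-p_k+p_ke^{\varepsilon\sigma_k})+C\sqrt d\le\varepsilon\sum_k\sigma_kp_k+\frac{\varepsilon^2d}8+C\sqrt d .$$

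By Cauchy–Binet, $f_S(D_\sigma)$ is a convex function of $\varepsilon$. Its derivative at zero is $\sum_k\sigma_k(\Pi_S)_{kk}$. Therefore
$$\sum_k\sigma_k\{(\Pi_S)_{kk}-p_k\}\le\frac{\varepsilon d}8+\frac{C\sqrt d}\varepsilon\le Cd^{3/4}.$$
Maximize over $\sigma$. ∎

We next note that, whenever $J_\nu=J$,
$$p_\nu(\lambda_k)\ge b^{-3},\qquad q_\nu(\lambda_k,\lambda_l)\ge b^{-6}.\tag{12}$$
Indeed, $p_\nu(\lambda_k)\ge b^{-2}p_\nu(\lambda_l)$ for all $l$, and averaging over $l$ gives the first bound. Two decreasing functions of $\eta$ are nonnegatively correlated, which gives the second. The minima in the theorem exist by compactness.

*Lower bound.* Use the eigenfunctions of Lemma 3, and apply Lemma 2 with $L=d$. There are finitely many subsets, so the limits $p_k,q_{kl}$ come from a single random set $S$ with $\mathbb E|S|\le J$. Mixing with the whole grid only increases $p_k$ and $q_{kl}$. We may therefore assume $\mathbb E|S|=J$.

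Let $\nu$ be the law of $\eta_{|S|}$, so that $J_\nu=J$. Lemma 3, (7) and $\sum_{k,l}\Pi_{kl}^2\le d$ give
$$\sum_k|p_k-p_\nu(\lambda_k)|\le Cd^{3/4},\qquad\sum_{k,l}|q_{kl}-q_\nu(\lambda_k,\lambda_l)|\le Cd^{7/4}.$$
The inequality $1/u\ge1/v-|u-v|/v^2$ and (12) now give
$$R_m^{\rm knot}(J)\ge V_\nu-Cd^{3/4},\qquad R_G^{\rm knot}(J)\ge U_\nu-Cd^{7/4}.$$

*Upper bound.* Take any eigenfunctions and any $\nu$ with $J_\nu=J$. Theorem 1 gives $R_m^{\rm knot}(J)\le V_\nu$.

For the covariance we use only one set $S$. On symmetric matrices, define $\mathcal I(H)=\mathbb E[\Pi_SH\Pi_S]$. Averaging (8) over $\eta$ gives $\mathcal I\succeq\mathcal Q$, where $\mathcal QE_{kl}=q_\nu(\lambda_k,\lambda_l)E_{kl}$. In particular, $\mathcal I$ is invertible.

Let $Z=\xi\xi^\top-I$. The server can compute $\hat Z=\mathcal I^{-1}(\Pi_SZ\Pi_S)$, and $\mathbb E[\hat Z\mid\xi]=Z$. For $\xi\sim N(0,I)$ and $E=E_{kl}$,
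$$\mathbb E\langle\hat Z-Z,E\rangle^2=2\,\mathbb E\|\Pi_S(\mathcal I^{-1}E)\Pi_S-E\|_F^2=2\{\langle E,\mathcal I^{-1}E\rangle-1\}\le2\Big\{\frac1{q_\nu(\lambda_k,\lambda_l)}-1\Big\}.$$
Sum over $k\le l$ with weights $\lambda_k\lambda_l$. By (12) the total is at most $U_\nu+Cd$. The error is continuous in the covariance of $\xi$, so the same bound holds for $R_G^{\rm knot}(J)$. ∎

### A.5 Proof of Corollary 1

By Löwner's theorem (Schilling, Song and Vondraček, 2012, Chapters 6 and 12), the nonnegative operator monotone functions on $(0,\infty)$ are those of the form
$$c_0+c_1\lambda+\int_{(0,\infty)}\frac\lambda{\lambda+\eta}\,d\varrho(\eta),$$
with $c_0,c_1\ge0$ and a positive measure $\varrho$. Such a function is bounded by one exactly when $c_1=0$ and $c_0+\varrho((0,\infty))\le1$. Put mass $c_0$ at zero and the remaining mass at infinity. The operator monotone functions with values in $[0,1]$ are then exactly the functions $p_\nu$. Each is realizable by Lemma 1.

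Conversely, let $p$ be realizable and let $F\subset(0,\infty)$ be finite. Apply Lemma 3 to the spectrum in which each element of $F$ is repeated $N$ times. Let $\nu_N$ be the law of $\eta_{|S|}$ for a knot set realizing $p$. Then $\max_{\lambda\in F}|p(\lambda)-p_{\nu_N}(\lambda)|=O(N^{-1/4})$.

The laws on $[0,\infty]$ form a weakly compact set. So the closed set of $\nu$ with $p_\nu=p$ on $F$ is nonempty. The finite intersection property gives one $\nu$ with $p_\nu=p$ everywhere. ∎

### A.6 Proof of Theorem 4

*Budget and unbiasedness.* We have $|S_l|\le2s_l\le M/2$. The pilot costs $3Md\le nJ/4$. Every other node has expected cost at most
$$s_0+\sum_{l=1}^L2s_l\pi_l+d\pi_{L+1}\le\frac{3J}4 .$$
The expectation of (6) over the $\beta_l$ telescopes to $x\otimes x$. It remains to bound the mean squared error of (6).

*Step 1: the selected knots.* Let $\Sigma$ be the covariance matrix on the grid. For sets of size $s\le\min(M/4,d)$, let $w(A)\propto\det\Sigma_A$ be the volume sampling law. Put $D_A=\det\hat\Sigma_A/\det\Sigma_A$. By Bartlett's decomposition, each $D_A$ has the law of $M^{-s}\prod_{k=M-s+1}^M\chi_k^2$, with independent factors.

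By Jensen's inequality and Cauchy–Schwarz, the probability that the scheme draws $A$ is
$$w(A)\,\mathbb E\frac{D_A}{\sum_{A'}w(A')D_{A'}}\le w(A)\sum_{A'}w(A')\,\mathbb E\frac{D_A}{D_{A'}}\le w(A)\prod_{k=M-s+1}^M\Big\{\frac{k(k+2)}{(k-2)(k-4)}\Big\}^{1/2}.$$
Each factor is at most $1+C/M$, so this probability is at most $Cw(A)$.

Let $r(A)=\mathbb E\|x-\mathbb E[x\mid x(A)]\|^2$ and $t(h)=\sum_{k>h}\lambda_k$. Guruswami and Sinop (2012) prove that
$$\sum_Aw(A)r(A)\le\frac{s+1}{s+1-h}\,t(h),\qquad h\le s .$$
The function $r$ decreases under inclusion and vanishes on the whole grid. Thus $r_l=r(S_l)$ satisfies
$$\mathbb Er_l\le C\,t(s_l/2).\tag{13}$$
Levels removed by early stopping are given $r_l=0$.

*Step 2: the regressions.* Condition on the sets, and write $s=|S_l|$. Let $\mathbf Z$ be the $M\times s$ matrix of whitened regressors in batch 2. The regression errors are Gaussian and independent of $\mathbf Z$.

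The conditional prediction error $\mathcal E_l=\mathbb E[\|x-y_l\|^2\mid\text{pilots}]$ is $r_l$ plus the squared norm of the whitened coefficient error. Given $\mathbf Z$, that error is centred Gaussian with mean square $r_l\operatorname{tr}(\mathbf Z^\top\mathbf Z)^{-1}$. Each diagonal entry of the inverse has law $1/\chi^2_{M-s+1}$. So the trace has $L^2$ norm at most $s/(M-s-3)\le2$, and $\mathbb E\mathcal E_l^2\le Cr_l^2$.

Now use
$$\|y\otimes y-x\otimes x\|\le2\|x\|\|y-x\|+\|y-x\|^2,$$
Gaussian fourth moments, and $r_l\le r_{l-1}\le\operatorname{tr}G$. Given the sets, we obtain
$$\mathbb E\|y_l\otimes y_l-y_{l-1}\otimes y_{l-1}\|^2\le C(\operatorname{tr}G)\,r_{l-1},\qquad1\le l\le L+1 .\tag{14}$$

*Step 3: the probabilities.* Given the sets, the $\hat r_l$ are independent of batch 2 and of $x$. For $l<L$ we have $r_l>0$, and $\hat r_l/r_l$ is a convex combination of $\chi_k^2/k$ variables with $k=M-|S_l|\ge8$. Hence $\mathbb E\hat r_l=r_l$, and Jensen's inequality gives $\mathbb E\hat r_l^{-1}\le2/r_l$. By Cauchy–Schwarz, $\mathbb E\sqrt{\hat r_j/\hat r_l}\le\sqrt{2r_j/r_l}$.

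Conditionally on the data and the sets, the squared error of (6) has mean
$$\sum_l(1/\pi_l-1)\,\|y_l\otimes y_l-y_{l-1}\otimes y_{l-1}\|^2 .$$
By (14) and the definition of $\pi_l$, its expectation given the sets is at most
$$\frac{C\operatorname{tr}G}J\Big\{\Big(\sum_{l=1}^L\sqrt{s_lr_{l-1}}\Big)^2+d\,r_L\Big\}.\tag{15}$$
With the convention after (13), we may take $L$ here to have its original deterministic value.

*Step 4: summation.* Since $s_L>M/8$, (13) gives $\mathbb Er_L\le C\sum_{k>M/16}\lambda_k$. This finishes the proof if $L=0$.

If $L\ge1$, then $s_0>J/8$. Put $h_l=2^{l-1}s_0$ for all $l\ge0$, and $\lambda_k=0$ for $k>d$. Monotonicity of the eigenvalues gives $t(h_l)\le\sum_{j\ge l}h_j\lambda_{h_j}$. Consequently
$$\sum_{l\ge0}\sqrt{h_l\,t(h_l)}\le\sum_{j\ge0}\sqrt{h_j\lambda_{h_j}}\sum_{l\le j}\sqrt{h_l}\le C\sum_{j\ge0}h_j\sqrt{\lambda_{h_j}}\le C\tau_{s_0/4}.$$
By Minkowski's inequality and (13), the square in (15) has expectation at most $C\tau_{s_0/4}^2$. By (10), $\tau_{s_0/4}^2\le(s_0/4)W(s_0/8)\le J\,W(J/64)$. ∎

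### A.7 Proof of Corollary 2

We have $\bar G^c=(1-1/n)\bar G-n^{-2}\sum_{i\ne j}x_i\otimes x_j$. Put $\Delta_i=\hat x_i-x_i$. Apart from the error of $\hat G$, which Theorem 1 controls, the error before symmetrization consists of
$$n^{-2}\sum_{i\ne j}\Delta_i\otimes x_j,\qquad n^{-2}\sum_{i\ne j}x_i\otimes\Delta_j,\qquad n^{-2}\sum_{i\ne j}\Delta_i\otimes\Delta_j .$$
Given the curves, the $\Delta_i$ are independent and centred. The first two sums therefore each have mean square at most $\kappa_2^2(\operatorname{tr}K)V_\nu/n$. The third has mean square at most $2\kappa_2^2V_\nu^2/n^2$. Since $V_\nu\le\tau^2/J$ and symmetrization does not increase the error, $\mathbb E\|\hat G^c-\bar G^c\|^2=O(1/(nJ))$.

By the law of large numbers, $\bar G^c\to G$ in Hilbert–Schmidt norm. So the relevant spectral gap of $\bar G^c$ is bounded away from zero with probability tending to one. Weyl's inequality and the Davis–Kahan theorem give the remaining claims. ∎
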